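\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\title{Coloring Resilient Digraphs Captures Every NP Search Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\newtheorem{thm}{Theorem}
\newtheorem{propn}{Proposition}
\newtheorem{obs}{Observation}
\newtheorem{prob}{Problem}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\clip}{clip}


\begin{document}
\maketitle

\begin{abstract}
A digraph is $r$-resiliently $H$-colorable if it has a homomorphism to $H$ and
still has one after any $r$ arcs are added. Kun and Reyzin proposed resilience
as a way to locate the boundary between tractability and NP-hardness, and
proved that finding a coloring remains NP-hard for $r=1$ and $H=K_3$. We show
that every NP search problem is equivalent, under polynomial-time Turing
reductions, to $H$-coloring the $1$-resiliently $H$-colorable digraphs, for
some fixed digraph $H$. Thus, if $\mathrm{P}\ne\mathrm{NP}$, resilience to a
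single arc destroys the dichotomy for digraph coloring: some of these problems
are neither polynomial nor NP-hard, and it is undecidable which are polynomial.
For resilience to added constraints from a fixed language, the same holds over
the Boolean domain with $r=1$, and for languages of binary relations with any
fixed $r\ge1$.
\end{abstract}

\section{Introduction and related work}

One way to look for the point at which an NP-hard problem becomes easy is to
promise that its instances are solvable with room to spare. Kun and
Reyzin~\cite{KR14} call an instance \emph{$r$-resilient} if it remains solvable
when any $r$ constraints are added, and ask how hard it is to find a solution
under this promise. For $k$-SAT with $k\ge3$, where the added constraints fix
variables, they prove that every case is NP-hard or vacuous. For graph
coloring, where the added constraints are edges, they prove that $1$-resilient
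$3$-coloring is NP-hard and that $\binom k2$-resilient $k$-coloring is
polynomial. They propose to chart this boundary systematically, for other
combinatorial problems and for constraint satisfaction problems (CSPs).

There is good reason to hope for such a chart. For every fixed digraph $H$, the
problem of finding a homomorphism to $H$, or \emph{$H$-coloring}, is either
polynomial or NP-hard, and the two cases are separated by a decidable
criterion~\cite{Bul17,Zhuk20}. One might expect resilience just to move some
digraphs from the hard side to the easy side.

In this paper we show that the classification cannot be extended to digraphs,
even for $r=1$, unless $\mathrm{P}=\mathrm{NP}$. Our main theorem says that for
\emph{every} NP search problem $R$ there is a digraph $H$ for which
$1$-resilient $H$-coloring is polynomial-time Turing equivalent to $R$. So
there is a digraph whose resilient coloring problem is exactly as hard as
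factoring, and another for which it is exactly as hard as finding a Nash
equilibrium of a two-player game. If $\mathrm{P}\ne\mathrm{NP}$, there are
digraphs of intermediate complexity, and no algorithm recognizes the tractable
ones. We transfer these results to $1$-resilient Boolean CSPs, and to
$r$-resilient CSPs with $2r+1$ binary relations for each $r\ge1$. In both cases
the added constraints range over the language of the problem.

The difficulty is to prove the upper and the lower bound for the same $H$. The
digraph must be permissive enough to absorb an arbitrary new arc in each
instance that encodes $R$. Yet a coloring may reuse the arcs provided for this
purpose as often as it likes, and it must still reveal a witness. Moreover,
\emph{all} resilient inputs must be colorable with an oracle for $R$, and
nothing is assumed about their degrees or shape. Whatever structure we need has
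to be deduced from the promise, one added arc at a time.

The next two subsections discuss earlier work. Section~\ref{sec:flat} studies
an auxiliary tiling problem. Section~\ref{sec:prelim} defines the resilient
problems and proves the two transfer results. It also deduces, from recent
preprints on approximate coloring, that undirected targets do have a dichotomy
at $r=1$. Section~\ref{sec:main} proves the main theorem, and
Section~\ref{sec:open} lists open problems.

\subsection{Related work on resilience}

Promises that small partial assignments extend to solutions were studied by
Gottlob~\cite{Got12} and by Abramsky, Gottlob, and Kolaitis~\cite{AGK13}. The
most general result of this kind that we know is the All or Nothing Theorem of
Ham and Jackson~\cite{HJ17}. It says that a core CSP on the hard side of the
dichotomy remains NP-hard when every assignment to $k$ variables that passes
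suitable local checks is promised to extend. There the local checks are chosen
to fit the template, and the dichotomy survives. We know of no earlier example
of intermediate complexity for resilience in the sense of~\cite{KR14}.

We borrow two ideas from Kun and Reyzin. Their algorithm for highly resilient
graphs rests on the fact that added edges can detect distinct neighbors of a
vertex, and so bound its degree. We likewise use an added arc to detect that
two vertices are distinct. Their blowing up lemma gains resilience by taking a
disjunction of copies of an instance, and our Proposition~\ref{propn:all-r} is
in the same spirit.

\subsection{Previous work on dichotomies}

Schaefer~\cite{Sch78} proved a dichotomy for Boolean CSPs, Hell and
Ne\v{s}et\v{r}il~\cite{HN90} for undirected $H$-coloring, and
Bulatov~\cite{Bul17} and Zhuk~\cite{Zhuk20} for all finite templates. For these
problems search reduces to decision~\cite{BJK05}. Guzm\'an-Pro and
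Martin~\cite{GM25} show that the decision dichotomy persists when the input is
promised to map to a second fixed finite structure.

In contrast, Ladner~\cite{Lad75} showed that NP has intermediate problems if
$\mathrm{P}\ne\mathrm{NP}$. Feder and Vardi~\cite{FV98} proved that the logic
monotone monadic SNP captures all of NP, up to polynomial-time equivalence,
once it may use inequality. Related results hold for forbidden injective
patterns~\cite{KN07} and for infinite templates~\cite{BG08}.
Section~\ref{sec:flat} adapts Feder and Vardi's method, in which inequality
enforces a grid and an oblivious machine runs on its well-formed part. For
search problems, Larrauri~\cite{Lar25} uses tilings to reduce every total NP
search problem to rounding a relaxation of a promise CSP. That reduction goes
in one direction and concerns a different promise.

Every finite-template CSP is equivalent to a digraph coloring
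problem~\cite{BDJN15,FV98}, but those encodings do not preserve resilience.
Their targets are bipartite, and then a resilient input has no component with
three or more vertices. Section~\ref{sec:main} therefore needs a different
encoding.

\section{Flat tilings}\label{sec:flat}

An \emph{NP search problem} is given by a polynomial-time relation $R(w,z)$ on
binary strings, with $|z|$ polynomially bounded in $|w|$. The task is to find a
witness $z$ for an input $w$ that has one. A search problem \emph{reduces} to
another if it can be solved in polynomial time with any oracle that answers
correctly on the inputs satisfying the second problem's promise. Two problems
are \emph{equivalent} if each reduces to the other. Fix $R$ for this section.

A \emph{board} is a rectangle $[a_1,b_1]\times[a_2,b_2]\subset\mathbb Z^2$ with
a letter from $\{0,1,\#\}$ on each point. For $d\in\{1,2\}$, a point $p$ is on
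\emph{low side $d$} if $p_d=a_d$, and on \emph{high side $d$} if $p_d=b_d$. Its
\emph{kind} consists of its letter and the set of sides it is on. A \emph{tile
system} consists of a finite set $\Sigma$, relations
$M_1,M_2\subseteq\Sigma^2$, and a nonempty set $\Sigma_\kappa\subseteq\Sigma$
for each kind $\kappa$. A \emph{tiling} gives each point of kind $\kappa$ a
tile from $\Sigma_\kappa$, so that the tiles at $p$ and $p+e_d$ are related by
$M_d$. Here $e_1,e_2$ are the unit vectors.

\begin{lemma}[tableaux]\label{lem:tableau}
There is a tile system with the following properties.
\begin{enumerate}
\item[(a)] From $w$ one can compute in polynomial time a board $B_w$ that is
tileable if $w$ has a witness. Any tiling of $B_w$ yields a witness in
polynomial time.
\item[(b)] Finding a tiling of an arbitrary tileable board reduces to $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a polynomial-time nondeterministic machine, with a single one-way infinite
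tape and blank symbol $\#$, that guesses $z$ and tests $R(w,z)$. By the usual
sweeping simulation we may assume it is oblivious: its head movements, and the
time of its verdict, depend only on $|w|$. After accepting it idles.

Use the standard tableau tiles. A tile records one tape square at one time, the
state and chosen transition if the head is there, and the state and side of a
head about to arrive. The relation $M_1$ matches departures with arrivals, and
$M_2$ updates the square. The sets $\Sigma_\kappa$ forbid arrivals from outside
the board, and make the bottom row the initial configuration for the letters
written on it. The bottom row has its own tiles, for which $M_1$ also requires
that these letters read $w\#\cdots\#$ for a binary string $w$, possibly with no
$\#$. Other letters are ignored. The head may leave through the right side, and
no tile carries the rejecting state. Thus tilings correspond to runs on $w$,
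cut off at the border of the board, that do not reject before the cut.

For (a), take a board large enough to hold the whole run. For (b), simulate one
run. If it is cut off before the verdict, it gives a tiling. Otherwise, by
obliviousness, every run reaches its verdict on the board. Since the board is
tileable, $w$ has a witness, and the oracle supplies an accepting run.
\hfill $\square$
\end{proof}

A \emph{type} consists of a kind and a \emph{residue} in $\mathbb Z_4^2$. It is
\emph{even} or \emph{odd} according to the sum of the coordinates of its
residue. Two types are \emph{compatible} if their residues differ by $\pm e_1$
or $\pm e_2$. A \emph{typed graph} is an undirected graph with a type on each
vertex, in which adjacent vertices have compatible types. Each step along an
edge then has one of four directions, so each walk has a \emph{displacement} in
$\mathbb Z^2$. Homomorphisms of typed graphs are required to preserve types.

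A \emph{gap} is a pair of distinct vertices joined by a walk of length at most
$4$ and displacement zero. A typed graph is \emph{flat} if it has no gap. A
board is a flat typed graph, with the grid edges and with coordinates modulo
$4$ as residues.

We define a fixed typed graph $A$. Its vertices are the tuples
$(t,\sigma,\alpha_1,\alpha_2,\beta)$, where $t$ is the type, $\sigma$ is a tile
allowed for its kind, and $\alpha_1,\alpha_2,\beta$ are bits such that
\begin{itemize}
\item $\alpha_d=1$ if $t$ is on low side $d$, and
\item $\beta\ge\alpha_1\alpha_2$ if $t$ is on both high sides.
\end{itemize}
Suppose the residue of $y$ is that of $x$ plus $e_d$. Then $x$ and $y$ are
adjacent in $A$ if all of the following hold.
\begin{enumerate}
\item[(A1)] $x$ is not on high side $d$, and $y$ is not on low side $d$. In the
other coordinate, $x$ and $y$ are on the same sides.
\item[(A2)] $\alpha_d(y)\ge\alpha_1(x)\alpha_2(x)$.
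\item[(A3)] $\beta(x)=\beta(y)$, and if this bit is $1$ then
$(\sigma(x),\sigma(y))\in M_d$.
\end{enumerate}
The bits $\alpha_d$ check that a whole rectangle is present. The bit $\beta$
then switches on the tiling constraints.

\begin{prob}[flat tiling]
Given a flat typed graph that has a homomorphism to $A$, find one.
\end{prob}

\begin{lemma}\label{lem:flat}
The homomorphisms from a board to $A$ correspond exactly to its tilings. Flat
tiling reduces to $R$.
\end{lemma}
\begin{proof}
On a board, induction from the low corner forces every $\alpha_d$ to be $1$.
Hence $\beta=1$ at the high corner, and so everywhere. The remaining conditions
say that the tiles form a tiling.

Now let $X$ be an instance of flat tiling. Its edges satisfy (A1), which
depends only on types. By flatness a vertex $x$ has at most one neighbor in
each direction, which we write $x\pm e_d$. Compute the least bits $\alpha_d$
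that equal $1$ on low side $d$ and satisfy (A2). Call $x$ \emph{complete} if
$\alpha_1(x)=\alpha_2(x)=1$. If $x$ is complete and is not on low side $d$,
then $x-e_d$ exists and became complete at an earlier stage of the computation.

If a component has no complete vertex on both high sides, map it to $A$ using
these bits, $\beta=0$, and arbitrary allowed tiles. Otherwise let $z$ be such a
vertex. We claim that its component is a board.

Moving from $z$ in direction $-e_d$ reaches low side $d$ after some finite
number $m_d$ of steps. This defines complete vertices $z_{i,0}$ for
$0\le i\le m_1$ and $z_{0,j}$ for $0\le j\le m_2$. For $i,j\ge1$ in these
ranges, put inductively
\[
 z_{i,j}=z_{i-1,j}-e_1=z_{i,j-1}-e_2 .
\]
By (A1), each vertex $z_{i,j}$ so constructed is on the same sides as $z_{i,0}$
in coordinate $1$, and as $z_{0,j}$ in coordinate $2$. So at each step both
neighbors in the definition exist and are complete, and they coincide by
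flatness. By (A1) and the uniqueness of neighbors, the $z_{i,j}$ meet no edges
other than these grid edges. They are distinct, because $i$ and $j$ are the
numbers of steps one can take from $z_{i,j}$ in directions $e_1$ and $e_2$.
This proves the claim. The board maps to $A$, so it is tileable, and
Lemma~\ref{lem:tableau}(b) applies.
\hfill $\square$
\end{proof}

\section{Resilient digraph coloring and preliminary bounds}\label{sec:prelim}

\subsection{Problem definition and remarks}

Digraphs are finite and loopless, and may contain pairs of opposite arcs.
Connectivity and distance refer to the underlying graph. We write $G\to H$ if
there is a homomorphism, and $G+xy$ for $G$ with an arc from $x$ to $y$ added.

\begin{prob}[$r$-resilient $H$-coloring]
A digraph $G$ is \emph{$r$-resiliently $H$-colorable} if it maps to $H$ after
the addition of any set of at most $r$ arcs between distinct vertices. Given
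such a $G$, find a homomorphism $G\to H$.
\end{prob}

For $H=K_k$ this is the problem of~\cite{KR14}. Kun and Reyzin point out that
for general CSPs one cannot allow arbitrary added constraints, since one of
them could negate an existing constraint. We take the added constraints from
the language of the problem, as happens for coloring.

\begin{prob}[$r$-resilient CSP$(\Gamma)$]
Let $\Gamma$ be a finite set of relations on a finite domain. A constraint
applies a relation of $\Gamma$ to a tuple of distinct variables. Given an
instance that is satisfiable after the addition of any set of at most $r$
constraints on its variables, find a solution.
\end{prob}

\subsection{Observations and transfer results}

\begin{obs}\label{obs:components}
Every component of a resilient instance is resilient, so an algorithm may treat
the components separately.
\end{obs}

The next two propositions explain why we concentrate on digraphs and on $r=1$.
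We assume in them that $H$ has an arc.

\begin{propn}\label{propn:all-r}
For every digraph $H$ and $r\ge1$, there is a language $\Gamma$ of at most
$2r+1$ binary relations such that $r$-resilient CSP$(\Gamma)$ is equivalent to
$1$-resilient $H$-coloring.
\end{propn}
\begin{proof}
The symbols are $E_0,\dots,E_r,N_1,\dots,N_r$. The domain has a copy of $V(H)$
for each set $W$ of $r$ symbols, and no relation joins different copies. Let
$W_0=\{N_1,\dots,N_r\}$. In copy $W_0$, each $E_i$ and $N_1$ is the arc relation
of $H$, and $N_2,\dots,N_r$ are the full relation. In any other copy $W$, the
symbols in $W$ are full, the other $E_i$ are the arc relation, and the other
$N_i$ are empty.

Given a $1$-resilient digraph $G$, impose all of $E_0,\dots,E_r$ on each arc.
In every copy some $E_i$ is the arc relation, so any solution gives an
$H$-coloring. Now add at most $r$ constraints. If the set of their symbols is
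not $W_0$, it lies in some $W\ne W_0$, and we color $G$ in copy $W$. Otherwise
exactly one of them has the form $N_1(x,y)$, and we color $G+xy$ in copy $W_0$.
So the instance is $r$-resilient.

Conversely, take a connected $r$-resilient instance. Let $G$ have an arc for
each of its $E_i$ and $N_1$ constraints. For distinct $x,y$, adding
$N_1(x,y),\dots,N_r(x,y)$ forces every variable into copy $W_0$, so
$G+xy\to H$. Thus $G$ is $1$-resilient, and any $H$-coloring of $G$, placed in
copy $W_0$, solves the instance.
\hfill $\square$
\end{proof}

\begin{propn}\label{propn:boolean}
For every digraph $H$, there is a finite Boolean language $\Gamma$, containing
both unit clauses, such that $1$-resilient CSP$(\Gamma)$ is equivalent to
$1$-resilient $H$-coloring.
\end{propn}
\begin{proof}
In this proof a \emph{tuple} is a sequence of $k$ distinct Boolean variables.
We use a decoder $g:\{0,1\}^k\to V(H)\cup\{\bot\}$, and write $g(t)$ for its
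value on the string that a tuple $t$ reads under an assignment. For large $k$
there is a decoder with the following properties.
\begin{enumerate}
\item[(P1)] After any set of at most $2k/3+1$ coordinates is fixed, $g$ is
still onto.
\item[(P2)] Let $b,b'$ be disjoint tuples and let $t,t'$ be disjoint tuples.
Prescribe a value of $g$ for each of the different tuples among these four, and
a bit for one variable. Then some assignment meets all the prescriptions.
\end{enumerate}
Choose $g$ at random, and let $q=|V(H)|+1$. Then (P1) fails with probability at
most $3^kq(1-1/q)^{2^{k/3-1}}$. For (P2), consider a uniformly random
assignment. Two tuples that differ in at least $k/2$ positions read the same
string with probability at most $2^{-k/4}$. Each of $t,t'$ is closer than this
to at most one of $b,b'$. For each of the at most two close pairs of different
tuples, choose a position where they have different variables, and require
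these variables to get different bits. Together with the prescribed bit, these
are at most three consistent affine conditions. So, with probability at least
$1/9$, the prescribed bit is right and different tuples read different strings.

A random assignment reads one of $4m$ given strings with probability at most
$16m/2^k$. We can therefore greedily choose at least $2^k/144$ assignments as
above with no string in common. Over the choice of $g$, each meets the
prescriptions independently with probability at least $q^{-4}$. Up to renaming
variables there are $2^{O(k\log k)}$ cases of (P2), so a union bound gives the
decoder.

The language consists of the two unit clauses and the following relations. The
relation $E(t,t')$, on two disjoint tuples, says that $(g(t),g(t'))$ is an arc
of $H$. For each pattern in which two different tuples $t,t'$ can share at
least one variable, there is a relation $O(t,t',p)$ on their variables and one
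further variable $p$. It says that $p=0$ and $\bot\in\{g(t),g(t')\}$.

Given a $1$-resilient $G$, take disjoint tuples $b_x$ for $x\in V(G)$, called
\emph{blocks}, and impose $E(b_x,b_y)$ for each arc $xy$. A solution decodes to
an $H$-coloring, with isolated vertices colored arbitrarily. We check
resilience. An added unit clause is handled by (P1). If $O(t,t',p)$ is added,
one of its tuples, say $t$, is not a block. Color $G$, and prescribe
$g(t)=\bot$ and $p=0$. If $E(t,t')$ is added, choose distinct vertices $x,y$
such that $t=b_x$ if $t$ is a block and $t'=b_y$ if $t'$ is a block. Color
$G+xy$, and prescribe the colors of $x,y$ for $t,t'$. In either case, at most
two blocks have more than $2k/3$ variables in the prescribed tuples. By (P2),
padded with fresh tuples if necessary, we can meet the prescriptions and give
these blocks their colors. By (P1) we can then give all other blocks theirs.

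Conversely, a $1$-resilient instance contains no unit clause and no $O$
constraint, since either can be contradicted by adding a unit clause. Consider
the tuples in its $E$ constraints. None decodes to $\bot$ in a solution. If two
different ones overlapped, they would cover fewer than $2k$ variables, leaving
a further variable $p$, and adding $O(t,t',p)$ would destroy all solutions. So
these tuples are pairwise disjoint, and the $E$ constraints form a digraph on
them. This digraph is $1$-resiliently $H$-colorable. Since $g$ is onto, a
coloring of it gives a solution.
\hfill $\square$
\end{proof}

\subsection{Upper and lower bounds for undirected targets}

Recent preprints of Fei, Minzer, and Wang~\cite[Corollary~1.7]{FMW26} and of
OpenAI~\cite{OAI26} prove the following statement.
\begin{quote}
$(\ast)$ For every fixed $c\ge3$, it is NP-hard to distinguish $3$-colorable
graphs from graphs that are not $c$-colorable.
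\end{quote}
We use $(\ast)$ only in the next proposition, which shows why the main theorem
needs directed targets. The arc digraph construction and its $3$-coloring are
known; see~\cite{KOWZ23}. We add the observation that this coloring is flexible
enough to absorb an edge.

\begin{propn}\label{propn:undirected}
Let $H$ be an undirected graph. If $H$ is triangle-free, then $1$-resilient
$H$-coloring is polynomial. Otherwise, given $(\ast)$, it is NP-hard.
\end{propn}
\begin{proof}
A connected input with at least three vertices can be given a triangle by
adding at most one arc. So if $H$ is triangle-free, all components of a
resilient input have at most two vertices.

Suppose $H$ has a triangle and $\ell$ vertices. Given a graph $G$, orient each
edge arbitrarily. Let $G'$ have the directed paths $(a,b,c)$ of $G$ as
vertices, with arcs from $(a,b,c)$ to $(b,c,d)$. If $G'\to H$, label each arc
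$ab$ of $G$ by the set of colors of the paths $(a,b,\cdot)$, and each vertex by
the set of labels of its outgoing arcs. Consecutive arcs get different labels,
and hence so do adjacent vertices. So $G$ is $2^{2^\ell}$-colorable.

By $(\ast)$, it remains to show that $G'$ is $1$-resiliently $3$-colorable when
$G$ is $3$-colorable. Let $\gamma$ be a proper $4$-coloring of $G$ and $s$ one
of the colors. Color $(a,b,c)$ by $\gamma(b)$ if $\gamma(b)\ne s$, and otherwise
by any color outside $\{\gamma(a),s,\gamma(c)\}$. This is a proper coloring of
$G'$ that avoids $s$. To separate two given paths, start from a $3$-coloring of
$G$. If their middle vertices differ, recolor one middle vertex with $4$, and
choose $s$ different from both middle colors. Otherwise some end of the first
path is not on the second. Recolor that end with $4$, and let $s$ be the color
of the common middle vertex. The second path may then take color $4$, and the
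first does not.
\hfill $\square$
\end{proof}

\section{Universality of 1-resilient digraph coloring}\label{sec:main}

\begin{thm}\label{thm:main}
For every NP search problem $R$ there is a digraph $H$ such that $1$-resilient
$H$-coloring is equivalent to $R$ under polynomial-time Turing reductions. The
digraph $H$ can be computed from a verifier for $R$ and its polynomial bounds.
\end{thm}

The digraph $H$ will be a disjoint union of a \emph{main part} $H_0$, which our
algorithm uses, and of \emph{spare parts}, each of which absorbs one kind of
new arc. We first describe the gadgets and reduce $R$ to resilient coloring. We
then show that two kinds of added arc force any resilient input to encode an
instance of flat tiling.

\subsection{The gadgets}

Let $A$ be the typed graph of Section~\ref{sec:flat}. Number the types
$1,\dots,\tau$, with the even types first, and put
\[
 \lambda_t=10+t,\qquad \mu_t=\tau+20+t,\qquad \nu_t=2\tau+30+t,\qquad
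 h=3\tau+50 .
\]
We call $[\mu_1,\mu_\tau]$ the \emph{middle band}.

\medskip
\emph{Cells.} A digraph $G$ is \emph{short} if it has no directed walk on $h+1$
vertices. A vertex of a short digraph is \emph{tight at $i$} if it is the $i$th
vertex of a directed path on $h$ vertices. There is at most one such $i$. A
\emph{cell of type $t$} is a vertex that is tight at $\mu_t$, has an
in-neighbor tight at $\lambda_t$, and has an out-neighbor tight at $\nu_t$.

Let $X(G)$ be the typed graph on the cells, in which two cells are adjacent if
their types are compatible and $G$ has an arc between them. Such an arc goes
from the even cell to the odd cell. A homomorphism $G\to G'$ of short digraphs
preserves tightness, so it restricts to a homomorphism $X(G)\to X(G')$.

\medskip
\emph{The main part.} The vertices of $H_0$ are the triples $(p,q,s)$ with
$1\le p\le q\le h$. If $p=q=\mu_t$, the tag $s$ is $\mathsf{noin}$,
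$\mathsf{noout}$, or a vertex of $A$ of type $t$. Otherwise $s=\circ$. There is
an arc from $(p,q,s)$ to $(p',q',s')$ whenever $p<p'$ and $q<q'$, except that
we omit
\begin{itemize}
\item the arcs from $(\lambda_t,\lambda_t,\circ)$ to
$(\mu_t,\mu_t,\mathsf{noin})$,
\item the arcs from $(\mu_t,\mu_t,\mathsf{noout})$ to $(\nu_t,\nu_t,\circ)$, and
\item the arcs for which $s,s'$ are nonadjacent vertices of $A$ of compatible
types.
\end{itemize}

\begin{lemma}\label{lem:main-part}
The digraph $H_0$ is short and $X(H_0)\to A$. For short $G$, a homomorphism
$X(G)\to A$ can be turned into a homomorphism $G\to H_0$ in polynomial time.
\end{lemma}
\begin{proof}
Both $p$ and $q$ increase along arcs. So $H_0$ is short, and a vertex tight at
$i$ has $p=q=i$. By the first two omissions, the tag of a cell is a vertex of
$A$ of the same type. By the third, the tags give a homomorphism.

For $x\in V(G)$, let $p(x)$ and $h+1-q(x)$ be the largest numbers of vertices
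on a directed path ending and starting at $x$, respectively. Then $p\le q$,
both increase along arcs, and $x$ is tight at $i$ exactly when $p(x)=q(x)=i$.
Tag each cell by its image in $A$. A vertex that is tight at $\mu_t$ but is not
a cell lacks the required in-neighbor or out-neighbor, and we tag it
$\mathsf{noin}$ or $\mathsf{noout}$ accordingly. No omitted arc is used.
\hfill $\square$
\end{proof}

\emph{Frames.} The \emph{frame} $\Phi(X)$ of a typed graph $X$ is built as
follows. For each type $t$ occurring in $X$, take three new directed paths,
called \emph{spines}, each with vertices at \emph{levels} $1,\dots,h$. In the
second spine, replace the vertex at level $\mu_t$ by all the vertices of $X$ of
type $t$, each inheriting its level and its two spine arcs. Let $m_t^-$ be the
vertex at level $\lambda_t$ of the first spine, and $m_t^+$ the vertex at level
$\nu_t$ of the third. For every $x$ of type $t$ add the \emph{marker arcs}
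$m_t^-x$ and $xm_t^+$. Finally, orient the edges of $X$ from even to odd.

All arcs increase the level, so $\Phi(X)$ is short, and $X(\Phi(X))=X$. The
frame also has a \emph{height} function $\eta$ that increases by exactly $1$
along every arc. Put $\eta=0$ on even cells and $\eta=1$ on odd cells, and
extend along the marker arcs and spines. In particular,
\begin{equation}\label{eq:height}
 \eta(m_t^-)\le0\quad\text{and}\quad\eta(m_t^+)\ge1\qquad\text{for every }t.
\end{equation}

\emph{The anchor.} A frame is bipartite, so it would map to any pair of
opposite arcs, and $H$ must contain such a pair. We prevent this collapse by
attaching frames to a graph that is globally hard to color. By a theorem of
Erd\H{o}s~\cite{Erd59}, there is a graph $K$ of chromatic number $4$ and girth
greater than $20h$. Give its color classes the levels $h-3,\dots,h$, and orient
its edges upward.

We may assume that every $B_w$ has its low corner at the origin, has at least
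three rows and columns, and has the letter $\#$ outside its bottom row. Then the
type $t_0$ of the point $(1,1)$ does not depend on $w$. For a typed graph $X$
in which $t_0$ occurs, let $\Psi(X)$ consist of $K$ and one copy of $\Phi(X)$
for each $k\in V(K)$. The copy is attached by a single arc, from the vertex at
level $h-4$ of the third spine of $t_0$ to $k$. All arcs still increase the
level. A homomorphism $X\to X'$ induces one from $\Psi(X)$ to $\Psi(X')$, which
acts on the cells of each frame and is the identity elsewhere.

\medskip
\emph{The spare parts.} Let $\clip:\mathbb Z^2\to\{-3,\dots,3\}^2$ truncate each
coordinate. The typed graph $A^*$ has vertices $(a,\xi)$, where $a\in V(A)$ and
$\xi\in\{-3,\dots,3\}^2$, with the type of $a$. For each edge of $A$ that leads
from $a$ to $a'$ in direction $e_d$, and each $p\in\mathbb Z^2$, join
$(a,\clip(p))$ to $(a',\clip(p+e_d))$. Put $Y=\Psi(A^*)$. Then $Y$ is short, and
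$X(Y)$ consists of disjoint copies of $A^*$, so $X(Y)\to A$.

Call an ordered pair of distinct vertices of $Y$ \emph{safe} if it is not a gap
of $X(Y)$. The digraph of Theorem~\ref{thm:main} is the disjoint union
\[
 H\;=\;H_0\;\sqcup\bigsqcup_{(u,v)\text{ safe}}(Y+uv).
\]

A walk may traverse arcs in either direction. Its \emph{net length} is the
number of forward steps minus the number of backward steps.

\begin{obs}\label{obs:balanced}
Every closed walk in $Y$ of length at most $20h$ has net length $0$. In
particular, if two vertices of $Y$ are at distance $j\le5$, then any directed
path between them has at most $j$ arcs.
\end{obs}

Indeed, such a walk decomposes into retraced arcs and cycles. The cycles are
too short to lie in $K$, so each lies in one frame, where $\eta$ applies. For
the second statement, recall that a directed path in $Y$ has fewer than $h$
arcs.

\subsection{Reducing $R$ to resilient coloring}

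Let $G_w=\Psi(B_w)$. This digraph is connected, short, and computable in
polynomial time.

\begin{lemma}[resilience]\label{lem:complete}
If $w$ has a witness, then $G_w$ is $1$-resiliently $H$-colorable.
\end{lemma}
\begin{proof}
Lemmas~\ref{lem:tableau} and~\ref{lem:flat} give a homomorphism
$\psi:B_w\to A$. Let $xy$ be the added arc. If $x$ is a cell, let $p_0$ be its
point of $B_w$, and otherwise choose $p_0$ arbitrarily. The map
$p\mapsto(\psi(p),\clip(p-p_0))$ is a homomorphism $B_w\to A^*$, and it induces
$\varphi:G_w\to Y$. It suffices to show that $(\varphi(x),\varphi(y))$ is safe.

This is immediate unless $x$ and $y$ are cells of the same frame. In that case
$\varphi(x)$ has $\xi=0$ and $\varphi(y)$ has $\xi\ne0$, so they are distinct.
Consider a walk in $A^*$ from $\varphi(x)$ of length at most $4$ and
displacement zero. Its partial displacements lie in $[-2,2]^2$, where clipping
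loses no information. By induction along the walk, $\xi$ equals the partial
displacement. So the walk ends at $\xi=0$, and not at $\varphi(y)$.
\hfill $\square$
\end{proof}

\begin{lemma}[decoding]\label{lem:sound}
Any homomorphism $\varphi:G_w\to H$ yields a witness for $w$ in polynomial
time.
\end{lemma}
\begin{proof}
It suffices to find a frame of $G_w$ that is mapped into $H_0$ or into a copy
of $Y$. Restricting to its cells then gives $B_w\to A$, and hence a tiling and
a witness. Since $G_w$ is connected, it is mapped into a single part, which we
may assume is a spare part $Y+uv$.

Let $Z$ be the set of vertices of $Y$ within distance $3h$ of $\{u,v\}$. Every
component of $Y[Z]$ has radius at most $9h+1$. If one were not bipartite, it
would have an odd closed walk of length at most $18h+3$, contrary to
Observation~\ref{obs:balanced}. So $Y[Z]+uv$ is $3$-colorable, and some vertex
$k$ of $K$ is mapped outside $Z$.

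The frame attached to $k$ lies within distance $3h$ of $k$. Indeed, cells of
the same type have a common neighbor and $B_w$ is connected, so any two cells
are within distance $3\tau<h$. Every other vertex of the frame is within
distance $h$ of a cell. Hence no vertex of this frame is mapped to $u$ or $v$,
and the frame is mapped into $Y$.
\hfill $\square$
\end{proof}

\subsection{Reducing resilient coloring to $R$}

Both of our tests add an arc that closes a walk of length $3$ or $5$ and net
length $\pm1$. We first record what this implies about a spare part.

\begin{lemma}\label{lem:odd}
Suppose $Y+uv$ has a closed walk of length at most $5$ and net length $\pm1$.
Then $uv$ is not an arc of $Y$, the walk uses $uv$, and it contains a subwalk in
$Y$ joining $u$ and $v$. Read from $v$ to $u$, this subwalk has net length $0$
or $-2$. There is no directed path from $v$ to $u$ in $Y$.
\end{lemma}
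\begin{proof}
By Observation~\ref{obs:balanced}, the walk uses an arc outside $Y$. Deleting
its traversals of $uv$ leaves walks in $Y$ with ends in $\{u,v\}$. The closed
ones have net length $0$. If all were closed, $uv$ would be traversed equally
often in both directions, and the total net length would be $0$. So one of them
joins $u$ and $v$. By the observation, all walks in $Y$ from $v$ to $u$ of
length at most $h$ have the same net length $\delta$. The total net length is
therefore a multiple of $\delta+1$, which gives $\delta\in\{0,-2\}$. A directed
path from $v$ to $u$ would give $\delta\ge1$.
\hfill $\square$
\end{proof}

In this situation, let $F$ be the set of vertices reachable from $v$ by a
directed path in $Y$, and $P$ the set of vertices from which $u$ is so
reachable. Then $v\in F$, $u\in P$, and $F\cap P=\emptyset$. A directed walk in
$Y+uv$ uses $uv$ at most once, and if it does, it starts in $P$ and ends in
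$F$.

\begin{lemma}[triangle test]\label{lem:triangle}
Let $G$ be a connected $1$-resiliently $H$-colorable digraph with at least three
vertices. Then $G$ is short and $X(G)\to A$.
\end{lemma}
\begin{proof}
If $G$ has no directed walk on $h$ vertices, it is short and has no cells.
Otherwise we add at most one arc so as to obtain arcs $x_1x_2$, $x_2x_3$,
$x_1x_3$ and a directed walk on $h-2$ vertices starting at $x_3$. If $G$ has no
opposite arcs, take the first three vertices of a directed walk on $h$ vertices,
and add $x_1x_3$. If $G$ has opposite arcs $ab$ and $ba$, we may assume that a
third vertex $c$ is adjacent to $a$. Add $cb$, and take
$(x_1,x_2,x_3)=(c,a,b)$ or $(a,c,b)$, according as $ca$ or $ac$ is an arc.

The resulting digraph maps into a part of $H$. If this part is $H_0$, we are
done by Lemma~\ref{lem:main-part}. Suppose it is $Y+uv$, and let $z_i$ be the
image of $x_i$. By Lemma~\ref{lem:odd}, one arc of the triangle $z_1z_2z_3$ is
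$uv$, and the other two lie in $Y$. In each case $z_3\in F$. So $z_3\notin P$,
the long walk from $z_3$ lies in $Y$, and $\lev z_3\le3$.

A vertex of $Y$ of level at most $3$ has at most one in-neighbor and at most
one out-neighbor. If $uv=z_1z_2$, then $z_3$ has two in-neighbors in $Y$. If
$uv=z_2z_3$, then $z_1$ has level at most $2$ and two out-neighbors in $Y$. So
$uv=z_1z_3$, and this arc goes from level $1$ to level $3$. Then $Y+uv$ is
short and $X(Y+uv)=X(Y)\to A$. The conclusions for $G$ follow.
\hfill $\square$
\end{proof}

The second test is the heart of the proof. The arc $uv$ may lead from a high
level to a low one, and then vertices near it can imitate many levels at once.
We show that it cannot imitate both markers of a cell. One marker is enough to
determine the type.

\begin{lemma}[gap test]\label{lem:gap}
If $G$ is short and $1$-resiliently $H$-colorable, then $X(G)$ is flat.
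\end{lemma}
\begin{proof}
Suppose $y,y'$ form a gap, joined in $X(G)$ by a walk $W$ of length $2$ or $4$
and displacement zero. Name them so that the type of $y$ is at least that of
$y'$, and add the arc $yy'$. This creates a directed walk on more than $h$
vertices. So the component of $G+yy'$ containing $y$ does not map to $H_0$, and
it has a homomorphism $\varphi$ to a spare part $Y+uv$. We show that $(u,v)$ is
not safe.

The arcs of $W$ go from even to odd cells, so $W$ has net length $0$. Together
with $yy'$ it forms a closed walk $C$ of net length $\pm1$. Apply
Lemma~\ref{lem:odd} to $\varphi(C)$, and let $S$ be the resulting subwalk from
$v$ to $u$, of length at most $4$. If $x$ is a vertex of the component that is
tight at $i$ in $G$, then the directed paths into and out of $x$ show that
\begin{equation}\label{eq:levels}
 \varphi(x)\notin F\ \Rightarrow\ \lev\varphi(x)\ge i,
 \qquad
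 \varphi(x)\notin P\ \Rightarrow\ \lev\varphi(x)\le i .
\end{equation}

\emph{Locating $u$ and $v$.} The walk $S$ starts in $F$ and ends outside it.
Since no arc of $Y$ leaves $F$, it uses an arc $zz'$ of $Y$ with $z\notin F$ and
$z'\in F$, and so $z'\notin P$. Both ends are images of cells, and
\eqref{eq:levels} gives
\[
 \mu_1\le\lev z<\lev z'\le\mu_\tau .
\]
Thus $S$ contains a vertex $z'\in F$ in the middle band. Symmetrically, it
contains a vertex $z''\in P$ in the middle band. Choose directed paths in $Y$
from $v$ to $z'$ and from $z''$ to $u$. By Observation~\ref{obs:balanced}, each
has at most four arcs. These two paths and $S$ stay within distance $4$ of the
middle band. So they do not reach level $h-4$, and they lie in a single frame.

Suppose both paths use marker arcs. By their levels, the first passes through
some $m_t^-$ and the second through some $m_s^+$. Then \eqref{eq:height} gives
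$\eta(v)\le0$ and $\eta(u)\ge1$. So $S$ has positive net length, contrary to
Lemma~\ref{lem:odd}. Hence one of the paths uses only spine arcs and arcs
between cells. We conclude that $\lev v\le\mu_\tau$, that $\lev u\ge\mu_1$, and
that
\begin{equation}\label{eq:cases}
 \lev u\le\mu_\tau+4\qquad\text{or}\qquad\lev v\ge\mu_1-4 .
\end{equation}

\emph{Recovering the types.} Let $x$ be a vertex of $C$, of type $t$. We claim
that $\varphi(x)$ is a cell of $Y$ of type $t$. The at most four arcs of $Y$
used by $\varphi(C)$ form a connected graph on all its vertices. So
$\varphi(x)$ is within distance $4$ of both $u$ and $v$ in $Y$.

Suppose first that $\lev u\le\mu_\tau+4$. Let $x^+$ be an out-neighbor of $x$
that is tight at $\nu_t$. Its image is $v$ or a neighbor of $\varphi(x)$ in
$Y$, so it is within distance $5$ of $v$. By Observation~\ref{obs:balanced}, a
directed walk that uses $uv$ and ends at $\varphi(x^+)$ has at most
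\[
 \lev u+6\le\mu_\tau+10<\nu_t
\]
vertices. The directed path on $\nu_t$ vertices ending at $x^+$ is therefore
mapped into $Y$, and $\lev\varphi(x^+)\ge\nu_t>\lev u$. It follows that
$\varphi(x^+)\notin P$, and \eqref{eq:levels} gives $\lev\varphi(x^+)=\nu_t$. In
particular $\varphi(x^+)\ne v$, so the image of the arc $xx^+$ lies in $Y$. An
arc of $Y$ into level $\nu_t$ starts at level $\nu_t-1$ or at a cell of type
$t$. But \eqref{eq:levels} gives
$\lev\varphi(x)\le\max(\lev u,\mu_t)<\nu_t-1$, and the claim follows.

Suppose instead that $\lev v\ge\mu_1-4$. Let $x^-$ be an in-neighbor of $x$
that is tight at $\lambda_t$. In the same way, a directed walk that starts at
$\varphi(x^-)$ and uses $uv$ has at most
\[
 6+(h+1-\lev v)\le h+11-\mu_1<h+1-\lambda_t
\]
vertices. So $\lev\varphi(x^-)\le\lambda_t<\lev v$. Then $\varphi(x^-)\notin F$,
its level is exactly $\lambda_t$, and it is not $u$. An arc of $Y$ out of level
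$\lambda_t$ ends at level $\lambda_t+1$ or at a cell of type $t$. Since
$\lev\varphi(x)\ge\min(\lev v,\mu_t)>\lambda_t+1$, the claim holds in both
cases of~\eqref{eq:cases}.

\emph{Finding the gap.} The cells $\varphi(y)$ and $\varphi(y')$ have the same
parity, so no arc of $Y$ joins them. Hence $\varphi(y)=u$ and $\varphi(y')=v$.
Every arc of $W$ is mapped to an arc between cells of different parities. Such
an arc is not $uv$, so it is an edge of $X(Y)$. Since types are preserved,
$\varphi(W)$ has displacement zero. Thus $(u,v)$ is a gap of $X(Y)$, a
contradiction.
\hfill $\square$
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:complete} and~\ref{lem:sound} reduce $R$ to $1$-resilient
$H$-coloring. Conversely, let $G$ be $1$-resiliently $H$-colorable. By
Observation~\ref{obs:components} we may assume it is connected. If it has at
most two vertices, color it by exhaustive search. Otherwise
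Lemmas~\ref{lem:triangle} and~\ref{lem:gap} show that $G$ is short and that
$X(G)$ is an instance of flat tiling. Compute $X(G)$ from the lengths of longest
directed paths. Lemma~\ref{lem:flat} finds a homomorphism $X(G)\to A$ using the
oracle for $R$, and Lemma~\ref{lem:main-part} turns it into an $H$-coloring.
Every step in the construction of $H$ is effective, as $K$ can be found by
exhaustive search.
\hfill $\square$
\end{proof}

\subsection{Consequences}

Theorem~\ref{thm:main} applies, for example, to finding the prime factorization
of an integer, a Nash equilibrium of a two-player game with rational payoffs,
or an isomorphism between two isomorphic graphs. It also gives the following.

\begin{corollary}\label{cor:main}
Consider any one of these families of problems:
\begin{enumerate}
\item[(i)] $1$-resilient $H$-coloring, for digraphs $H$;
\item[(ii)] $1$-resilient CSP$(\Gamma)$, for finite Boolean languages $\Gamma$;
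\item[(iii)] for a fixed $r\ge1$, $r$-resilient CSP$(\Gamma)$, for languages
$\Gamma$ of at most $2r+1$ binary relations.
\end{enumerate}
Every NP search problem is equivalent to a member of the family. If
$\mathrm{P}\ne\mathrm{NP}$, then some member is neither polynomial nor NP-hard,
and it is undecidable whether a given member is polynomial.
\end{corollary}
\begin{proof}
The first statement combines Theorem~\ref{thm:main} with
Propositions~\ref{propn:all-r} and~\ref{propn:boolean}, whose constructions are
effective. Assume $\mathrm{P}\ne\mathrm{NP}$.

Encode formulas so that substituting a constant for a variable preserves their
length. Ladner's construction~\cite{Lad75} gives a set of lengths $n$,
decidable in time polynomial in $n$, such that SAT restricted to these lengths
is neither in P nor NP-hard under Turing reductions. By self-reduction, finding
satisfying assignments for formulas of these lengths is equivalent to deciding
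their satisfiability. Take this search problem as $R$.

For undecidability, let $M$ be a Turing machine. Define a witness for a formula
$w$ to be a satisfying assignment if $M$ halts on the empty input within $|w|$
steps, and to be the empty string otherwise. This problem is NP-hard if $M$
halts, and trivial if it does not. An equivalent member of the family can be
computed from $M$.
\hfill $\square$
\end{proof}

\section{Discussion and open problems}\label{sec:open}

At resilience $1$, our results locate where a classification into polynomial
and NP-hard problems stops, assuming $\mathrm{P}\ne\mathrm{NP}$. Given
$(\ast)$, it covers all undirected targets. It covers neither directed targets
nor Boolean languages. Raising the resilience to any larger constant does not
restore it for languages of binary relations.

We have not settled the case of a single digraph and $r\ge2$.
Lemma~\ref{lem:odd} relies on there being only one new arc, which cannot create
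both a transitive triangle and a directed cycle in $Y$. Two new arcs can. Is
$r$-resilient digraph coloring still universal, or does a dichotomy return for
large $r$?

Our Boolean result allows any constraint of the language to be added. This is a
stronger promise than the resilience to fixing variables that Kun and Reyzin
use for SAT, and our proof does not apply to that weaker promise. Finally, the
digraphs constructed here are very large. It would be interesting to find a
small, natural $H$ whose resilient coloring problem is equivalent to a familiar
total search problem.

\begin{thebibliography}{99}

\bibitem{AGK13}
S.~Abramsky, G.~Gottlob, and P.~G. Kolaitis.
Robust constraint satisfaction and local hidden variables in quantum mechanics.
In \emph{IJCAI}, 2013.

\bibitem{BG08}
M.~Bodirsky and M.~Grohe.
Non-dichotomies in constraint satisfaction complexity.
In \emph{ICALP}, 2008.

\bibitem{Bul17}
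A.~A. Bulatov.
A dichotomy theorem for nonuniform CSPs.
In \emph{FOCS}, 2017.

\bibitem{BJK05}
A.~A. Bulatov, P.~Jeavons, and A.~Krokhin.
Classifying the complexity of constraints using finite algebras.
\emph{SIAM J. Comput.}, 34(3), 2005.

\bibitem{BDJN15}
J.~Bul\'{\i}n, D.~Deli\'c, M.~Jackson, and T.~Niven.
A finer reduction of constraint problems to digraphs.
\emph{Log. Methods Comput. Sci.}, 11(4), 2015.

\bibitem{Erd59}
P.~Erd\H{o}s.
Graph theory and probability.
\emph{Canad. J. Math.}, 11, 1959.

\bibitem{FV98}
T.~Feder and M.~Y. Vardi.
The computational structure of monotone monadic SNP and constraint
satisfaction: a study through Datalog and group theory.
\emph{SIAM J. Comput.}, 28(1), 1998.

\bibitem{FMW26}
Y.~Fei, D.~Minzer, and S.~Wang.
On the hardness of 4-to-1 games with perfect completeness.
arXiv:2610.12378, 2026.

\bibitem{Got12}
G.~Gottlob.
On minimal constraint networks.
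\emph{Artificial Intelligence}, 191--192, 2012.

\bibitem{GM25}
S.~Guzm\'an-Pro and B.~Martin.
Restricted CSPs and F-free digraph algorithmics.
arXiv:2502.17596, 2025.

\bibitem{HJ17}
L.~Ham and M.~Jackson.
All or nothing: toward a promise problem dichotomy for constraint problems.
In \emph{CP}, 2017. arXiv:1611.00886.

\bibitem{HN90}
P.~Hell and J.~Ne\v{s}et\v{r}il.
On the complexity of $H$-coloring.
\emph{J. Combin. Theory Ser. B}, 48(1), 1990.

\bibitem{KOWZ23}
A.~Krokhin, J.~Opr\v{s}al, M.~Wrochna, and S.~\v{Z}ivn\'y.
Topology and adjunction in promise constraint satisfaction.
\emph{SIAM J. Comput.}, 52(1), 2023.

\bibitem{KN07}
G.~Kun and J.~Ne\v{s}et\v{r}il.
NP by means of lifts and shadows.
In \emph{MFCS}, 2007. arXiv:0706.3459.

\bibitem{KR14}
J.~Kun and L.~Reyzin.
On coloring resilient graphs.
In \emph{MFCS}, 2014. arXiv:1402.4376.

\bibitem{Lad75}
R.~E. Ladner.
On the structure of polynomial time reducibility.
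\emph{J. ACM}, 22(1), 1975.

\bibitem{Lar25}
A.~Larrauri.
Ineffectiveness for search and undecidability of PCSP meta-problems.
arXiv:2504.04639, 2025.

\bibitem{OAI26}
OpenAI.
Hardness of finding large independent sets in three-colorable graphs.
Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{Sch78}
T.~J. Schaefer.
The complexity of satisfiability problems.
In \emph{STOC}, 1978.

\bibitem{Zhuk20}
D.~Zhuk.
A proof of the CSP dichotomy conjecture.
\emph{J. ACM}, 67(5), 2020.

\end{thebibliography}

\end{document}
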